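\documentclass[a4paper,12pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},heightrounded,textwidth=420pt]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\let\setminus\smallsetminus
\let\rho\varrho

\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{{\left|#1\right|}}
\newcommand{\floor}[1]{{\left\lfloor #1 \right\rfloor}}
\newcommand{\ceil}[1]{{\left\lceil #1 \right\rceil}}
\DeclareMathOperator{\cyc}{cyc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Transparent On-line Coloring of Interval Graphs]{Transparent Strategies for On-line Coloring of Interval Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A transparent Presenter in an on-line coloring game keeps a proper coloring of his own, and discloses his color of each vertex as soon as Algorithm has colored it.
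On general graphs this is known to weaken him.
We ask whether it weakens him on interval graphs.

When the graph is given without an interval representation, it costs him at most one color.
Using $c$ colors, he forces any deterministic algorithm to use $3c-3$, while $3c-2$ always suffice.
This holds even if he names two candidates for his color before Algorithm moves.
On unit interval graphs, also given without a representation, he forces $2c-O(c/\log c)$ colors.
Thus, the competitive ratios remain exactly $3$ and $2$.
When Algorithm also sees the intervals, and these have arbitrary lengths, we prove a lower bound of $\sqrt{5}$ on the competitive ratio, which leaves a gap to the upper bound of $3$.
\end{abstract}

\maketitle

\section{Introduction}

An \emph{interval graph} is the intersection graph of a finite family of closed intervals on the real line, and any such family is its \emph{representation}.
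A \emph{unit interval graph} has a representation by intervals of equal length.
We write $[c]$ for $\set{1,\ldots,c}$, and all logarithms are binary.

The \emph{on-line graph coloring game} on a class of graphs is played in rounds.
Presenter adds a vertex and specifies its neighbors among the earlier vertices, keeping the graph in the class.
Algorithm answers with a permanent color for this vertex, different from the colors of its neighbors.
In the \emph{on-line interval coloring game}, Presenter adds intervals instead of vertices, so Algorithm sees a representation as well as the graph.
Throughout the paper Algorithm is deterministic.

In the \emph{transparent} variant of either game, every round has a third step.
Presenter gives the new vertex a permanent color of his own and shows it to Algorithm.
To keep the two colorings apart, we call Presenter's colors \emph{labels}.
Labels come from $[c]$ and adjacent vertices get different labels.
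Algorithm therefore knows a proper $c$-coloring of everything except the vertex it is about to color, and knows that this coloring will extend to the whole input.

Some of our strategies give away even more.
In the \emph{two-candidate} variant of the transparent game, every vertex arrives with a \emph{list} of at most two labels, none of which appears on its neighbors, and Presenter must choose the label from this list.
Only one bit is hidden from Algorithm, and only until it moves.
With lists of size one, Algorithm would need just $c$ colors.

The \emph{competitive ratio} of a transparent game is the infimum of the numbers $r$ for which Algorithm has a strategy that, for every $c$, uses at most $rc$ colors against $c$ labels.
Our lower bounds hold even if Algorithm knows $c$ in advance.

Gutowski and Mikos~\cite{GutowskiM16} define transparency both for graphs and for intervals.
Their strategy for graphs is transparent.
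When they combine it with the classical constructions for intervals, the labels are thrown away and a good coloring is found only after the game ends.
This suggests the question that we study here: do the lower bounds for interval graphs depend on Presenter keeping his coloring secret?

\subsection{Previous work}

The transparent game is due to Halld\'{o}rsson and Szegedy~\cite{HalldorssonS94}.
They proved that on general graphs Presenter with $c$ labels can force $2^c-1$ colors and no more, and that the competitive ratio of the $n$-round transparent game is $\Theta(n/\log^2 n)$.
Kawarabayashi, Yoneda and Yoneda~\cite{KawarabayashiYY26} recently obtained a lower bound of $\Omega(n/\log n)$ with a strategy that is not transparent.
For a fixed number of labels the loss is unbounded.
Two labels force at most three colors, whereas an ordinary Presenter forces any number of colors on a forest.

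Kierstead and Trotter~\cite{KiersteadT81} showed that exactly $3c-2$ colors can be forced on $c$-colorable interval graphs.
Their algorithm needs no representation, and their lower bound holds with one.
On $c$-colorable unit interval graphs given without a representation, the corresponding number is $2c-1$.
It is attained by First-Fit, and a matching strategy for Presenter can be found in the survey by Bosek et~al.~\cite{BosekFKKMM12}.
In both lower bounds, the $c$-coloring of the early vertices depends on later answers of Algorithm.
We know of no earlier work on the transparent game for these classes.

\subsection{Our results}

For graphs given without a representation, secrecy has no effect on the competitive ratio.
On interval graphs, Presenter with $c$ labels forces $3c-3$ colors, already in the two-candidate game (Theorem~\ref{thm:interval}).
So transparency costs him at most one color, and for $c=2,3$ it does cost one (Theorem~\ref{thm:small}).
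On unit interval graphs, a transparent Presenter forces $2c-\frac{4c}{\log c}$ colors (Theorem~\ref{thm:unit}).
Together with the known algorithms, this shows that the competitive ratios of these two transparent games are exactly $3$ and $2$.

For the transparent on-line interval coloring game, where Algorithm sees the representation, our answer is partial.
We show that the competitive ratio lies between $\sqrt{5}$ and $3$ (Theorem~\ref{thm:geometric}).

We borrow three devices: a covering step in the manner of Kierstead and Trotter~\cite{KiersteadT81}, the way of joining two cliques from~\cite{BosekFKKMM12}, and the separation strategy of Epstein and Levy~\cite{EpsteinL05}, which also appears in~\cite{GutowskiM16}.
The new work lies in reaching positions where these devices apply although all labels are already fixed.

\section{Graph coloring}\label{sec:graph}

Suppose that, in one of our games, Presenter has no strategy that forces $m+1$ colors.
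Then Algorithm can always answer so that this remains true.
After naming the colors in the order of their first use, we get a strategy for Algorithm that uses only colors from $[m]$ in every play.
In each lower bound proof we fix such a strategy and estimate $m$ from below.
A \emph{position} is a finite sequence of complete rounds in which Algorithm follows the fixed strategy.

Consider a graph coloring game.
A continuation $H'$ of a position $H$ is \emph{detached} if no vertex introduced after $H$ is adjacent to a vertex of $H$.
A \emph{piece} of this continuation is a union, possibly empty, of connected components introduced after $H$.
A piece carries the colors, labels and lists of its vertices, and their order of arrival.
A property of pieces is \emph{attainable after $H$} if some piece of some detached continuation of $H$ has it.
The following Ramsey-type observation lets Presenter repeat whatever he can do once.

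\begin{lemma}\label{lem:repeat}
For every finite family of properties there is a position $H_0$ such that the following holds.
Given any finite sequence of properties from the family that are attainable after $H_0$, some detached continuation of $H_0$ contains pairwise disjoint pieces with these properties.
\end{lemma}

\begin{proof}
If $H'$ is a detached continuation of $H$, then every property attainable after $H'$ is attainable after $H$.
Choose $H_0$ after which the fewest properties from the family are attainable.
Then the same properties are attainable after every detached continuation of $H_0$.
Presenter obtains the required pieces one at a time, each by a detached continuation of the current position.
The pieces obtained earlier stay untouched.
\end{proof}

In the next two sections Presenter starts from $H_0$ and never adds a neighbor to a vertex of $H_0$.
We abbreviate ``attainable after $H_0$'' to \emph{attainable}.

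\section{Interval graph coloring}

\begin{theorem}\label{thm:interval}
For every $c \geq 1$, Presenter with $c$ labels has a strategy that forces at least $3c-3$ colors in the two-candidate transparent on-line graph coloring game on interval graphs.
\end{theorem}

\begin{proof}
Pad every one-element list with a dummy symbol $0$, which is never chosen as a label.
Now every list has exactly two elements.

A \emph{palette} is a pair $\mcP=(P,s)$ with $P \subseteq [c]$ and $s \in \set{0,\ldots,c} \setminus P$.
A \emph{$\mcP$-piece} is a piece whose labels belong to $P$ and whose lists are contained in $P \cup \set{s}$.
For $a \in P$, let $\mcP-a$ be the palette $(P \setminus \set{a},a)$.
Every $(\mcP-a)$-piece is a $\mcP$-piece.

The last vertex of a piece is its \emph{tail} if, in some representation of the piece, the interval of this vertex reaches strictly further right than all the others.
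Apply Lemma~\ref{lem:repeat} to the following properties, taken over all palettes $\mcP$, labels $b$, and colors $\gamma \in [m]$:
\begin{itemize}
\item being a $\mcP$-piece with a vertex of color $\gamma$;
\item being a $\mcP$-piece with a tail of color $\gamma$ and label $b$.
\end{itemize}
Let $F(\mcP)$ and $E_b(\mcP)$ be the sets of colors $\gamma$ for which the first and the second property, respectively, is attainable.
Let $E(\mcP)=\bigcup_{b \in P}E_b(\mcP)$.
Clearly, $E(\mcP) \subseteq F(\mcP)$, $E(\mcP-a) \subseteq E(\mcP)$, and $F(\mcP-a) \subseteq F(\mcP)$.

For a fixed palette $\mcP=(P,s)$, we say that a color is \emph{tied} to $a \in P$ if it belongs to $E_a(\mcP)$ and to no other set $E_b(\mcP)$.

\medskip
\noindent\textbf{Claim 1.} For every $a \in P$, no color in $E(\mcP-a)$ is tied to any label.

Take a $(\mcP-a)$-piece with a tail $v$ of color $\gamma$, and stop the play just after Algorithm colors $v$.
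The list of $v$ consists of two labels from $P$, and Presenter may still choose either of them.
Both choices give a $\mcP$-piece with a tail of color $\gamma$.
Thus, $\gamma$ lies in two of the sets $E_b(\mcP)$.

\medskip
\noindent\textbf{Claim 2.} If no color is tied to $a$, then
\[
\norm{E(\mcP)} \geq \norm{E(\mcP-a)}+2
\quad\text{and}\quad
\norm{F(\mcP)} \geq \norm{F(\mcP-a)}+3 .
\]

Call a $(\mcP-a)$-piece \emph{full} if it contains all colors of $F(\mcP-a)$.
By Lemma~\ref{lem:repeat}, Presenter can obtain a full piece, as a union of one piece for each color, together with any other attainable pieces.

Suppose that he has a full piece $B$ and $j \leq 2$ further $\mcP$-pieces with tails whose labels differ from $a$, all pairwise disjoint.
He introduces a vertex $v$ adjacent exactly to the vertices of $B$ and to these $j$ tails.
The result is an interval graph: place the first of the further pieces to the left of $B$, the mirror image of the second to the right of $B$, and all remaining components far away.
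All neighbors of $v$ have labels in $P \setminus \set{a}$, so Presenter may give $v$ the list $\set{a,s}$ and then the label $a$.
This creates a $\mcP$-piece, and for $j \leq 1$ the vertex $v$ is its tail.
The color of $v$ is not in $F(\mcP-a)$ and differs from the colors of the $j$ tails.

With $j=0$ we get a color $\gamma_1 \in E_a(\mcP)$.
As $\gamma_1$ is not tied to $a$, a $\mcP$-piece with a tail of color $\gamma_1$ and a label other than $a$ is attainable.
Using such a piece, with $j=1$ we get a color $\gamma_2 \in E_a(\mcP)$ different from $\gamma_1$.
This color is not tied to $a$ either, so with $j=2$ we get a color $\gamma_3 \in F(\mcP)$ different from $\gamma_1$ and $\gamma_2$.
None of the three colors is in $F(\mcP-a)$, which proves the claim.

\medskip
We now show, by induction on $r=\norm{P} \geq 1$, that
\[
\norm{E(\mcP)} \geq 2r-1
\quad\text{and}\quad
\norm{F(\mcP)} \geq 3r-3 .
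\]
For $r=1$ it is enough to introduce an isolated vertex.
For $r \geq 2$ there are two cases.

\medskip
\noindent\textbf{Case 1.} Some label in $P$ has no color tied to it.
Both inequalities follow from Claim~2 and the induction hypothesis.

\medskip
\noindent\textbf{Case 2.} Every label in $P$ has a color tied to it.
These are $r$ different colors in $E(\mcP)$.
Take any $a \in P$.
By Claim~1, none of them is in $E(\mcP-a)$.
Thus,
\[
\norm{F(\mcP)} \geq \norm{E(\mcP)} \geq (2r-3)+r = 3r-3 \geq 2r-1 .
\]

\medskip
For the palette $([c],0)$ we obtain $m \geq 3c-3$.
\end{proof}

The bound of Theorem~\ref{thm:interval} cannot be raised to $3c-2$ for all $c$.

\begin{theorem}\label{thm:small}
For $c \in \set{2,3}$, Algorithm has a strategy that uses at most $3c-3$ colors against $c$ labels in the transparent on-line graph coloring game on interval graphs.
\end{theorem}

\begin{proof}
For $c=2$ this is the bound $2^c-1$ from~\cite{HalldorssonS94}.
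For $c=3$, Algorithm splits the vertices into levels as in~\cite{KiersteadT81}.
A new vertex goes to level $1$ if it has no neighbor on level $1$.
Otherwise, it goes to level $2$ if it forms no triangle with vertices on levels $1$ and $2$, and to level $3$ if it does.

Fix a representation of the final graph.
Every interval on level $2$ contains a point of an interval on level $1$, and no other interval on level $2$ contains this point.
So no interval on level $2$ contains another one.
As there are no triangles on level $2$, an interval on this level has at most two neighbors on it, at most one through each of its endpoints.

Algorithm uses colors $0,1,2,\delta_1,\delta_2,\delta_3$, as follows.
\begin{enumerate}
\item A vertex on level $1$ gets color $0$.
\item A vertex on level $2$ gets a color from $\set{1,2}$ that is absent from its neighbors on level $2$, if there is one.
Otherwise it has two such neighbors, colored $1$ and $2$, and will never have a third.
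If their labels differ, it gets $\delta_a$ for the remaining label $a$.
If both have label $a$, it gets $\delta_a$ and is called \emph{exceptional}.
\item A vertex on level $3$ closes a triangle, so only one label $a$ is possible for it.
It gets color $1$ if it has an exceptional neighbor of color $\delta_a$, and color $\delta_a$ otherwise.
\end{enumerate}
Vertices of color $\delta_a$ that are not exceptional have label $a$, so they are pairwise nonadjacent.
There is no conflict within level $1$ or within level $2$.
It remains to consider an interval $K$ on level $3$ with label $a$ that meets an exceptional interval $J$ of color $\delta_a$.
Both endpoints of $J$ lie in intervals on level $2$ with label $a$.
Hence $K \subseteq J$, and $J$ is the only neighbor of $K$ on level $2$.
The triangle closed by $K$ has a vertex on level $2$, so $J$ came before $K$, and $K$ has color $1$.
Finally, if two such intervals $K$ intersected, they would have the same $J$ and hence the same label, which is impossible.
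\end{proof}

For $c \geq 4$ we do not know whether Presenter can force $3c-2$ colors or only $3c-3$.

\section{Unit interval graph coloring}

\begin{theorem}\label{thm:unit}
For every $c \geq 2$, Presenter with $c$ labels has a strategy that forces at least $2c-\frac{4c}{\log c}$ colors in the transparent on-line graph coloring game on unit interval graphs.
\end{theorem}

\begin{proof}
We may assume that $m \leq 2c$.
The \emph{word} of a clique is the sequence of the pairs (color, label) of its vertices, in the order of arrival.
There are finitely many words.
Apply Lemma~\ref{lem:repeat} to the properties of being a clique with a given word.

Let $w$ be an attainable word of length less than $c$, possibly empty.
Presenter can obtain a clique with word $w$ and introduce a vertex adjacent exactly to this clique.
Fix one such play and let $\gamma(w)$ be the answer of Algorithm.
For every label $\ell$ that does not occur in $w$, the word $w$ followed by $(\gamma(w),\ell)$ is attainable.

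Starting from the empty word, this rule generates $c!$ attainable words of length $c$.
Each of them defines an injection from the labels $[c]$ to the colors $[m]$.
These injections are pairwise different, because at the first place where two of the words differ, they pair the same color with different labels.
As $[m]$ has at most $4^c$ subsets, some family $\mcF$ of at least $c!/4^c$ of these injections has a common image.

Fix $\alpha \in \mcF$.
For $\beta \in \mcF$, the maps $\alpha^{-1}\beta$ are different permutations of $[c]$.
Choose $\beta$ so that $\pi=\alpha^{-1}\beta$ has the smallest number of cycles, and call this number $j$.
The generating function for the number of cycles of a permutation gives
\[
\frac{c!}{4^c}\,c^{j}
\leq \sum_{\sigma \in S_c} c^{\cyc(\sigma)}
= c(c+1)\cdots(2c-1)
= c!\binom{2c-1}{c}
\leq c!\,4^c .
\]
Thus, $j \leq \frac{4c}{\log c}$.
Write the cycles of $\pi$ one after another to get an ordering $\ell_1,\ldots,\ell_c$ of the labels.
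For $c-j$ indices $p$ we have $\ell_{p+1}=\pi(\ell_p)$, that is, $\alpha(\ell_{p+1})=\beta(\ell_p)$.
Let $C$ be the set of these $c-j$ colors.

In the \emph{initial phase}, Presenter obtains two disjoint cliques $\set{a_1,\ldots,a_c}$ and $\set{b_1,\ldots,b_c}$ that realize $\alpha$ and $\beta$.
We index them so that $a_p$ and $b_p$ have label $\ell_p$.
In the \emph{final phase}, he introduces a clique $x_1,\ldots,x_c$, where $x_i$ is also adjacent to $a_p$ for all $p>i$, and to $b_p$ for all $p<i$.
He gives $x_i$ the label $\ell_i$.
Two vertices in the sequence
\[
a_1,\ldots,a_c,\ x_1,\ldots,x_c,\ b_1,\ldots,b_c
\]
are adjacent exactly when their places differ by less than $c$.
Hence the graph is a unit interval graph and the labeling is proper.

Every color in $C$ appears on both $a_{p+1}$ and $b_p$ for some $p$, and every $x_i$ is adjacent to one of these two vertices.
So the final phase uses $c$ colors outside $C$, and $m \geq 2c-j$.
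\end{proof}

\section{Interval coloring}

The strategies above decide late how the components are arranged on the line.
This is impossible when Algorithm sees the intervals, and we need a different argument.

\begin{theorem}\label{thm:geometric}
For every $\rho<\sqrt{5}$ there is a constant $K$ such that, for every $c$, Presenter with $c$ labels has a strategy that forces at least $\rho c-K$ colors in the two-candidate transparent on-line interval coloring game.
\end{theorem}

\begin{proof}
We may assume that $\rho \geq 2$.
Presenter will build a set of intervals that avoids one label and misses at most two colors, and then force these colors next to it, one on each side.

\medskip
\noindent\textbf{Parameters.}
We need a number $n$ and positive integers $z_i,s_i,x_i,h_i$, depending only on $\rho$, with $z_1=s_1=x_1=1$ and
\begin{align}
z_{i+1}&=z_i+s_i, \qquad x_{i+1}=x_i+h_i && \text{for } 1 \leq i \leq n, \label{eq:zx}\\
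s_{i+1}&=s_i-1+h_i-z_i && \text{for } 1 \leq i < n, \label{eq:s}\\
x_i&\geq\floor{\rho z_i} && \text{for } 2 \leq i \leq n+1, \label{eq:x}
\end{align}
where $n$ is the first index with $h_n \leq z_n$.
The numbers $h_i$ determine all the others.

Let $f_1=f_2=1,f_3=2,\ldots$ be the Fibonacci numbers and $\psi=\frac{1-\sqrt5}{2}$.
At first take $h_i=f_i+f_{i+2}$.
By induction, $z_i=f_{i+2}-1<h_i$, $s_i=f_{i+1}$, and $x_i=f_{i+1}+f_{i+3}-3$.
By Binet's formula, for $i \geq 2$ we have
\[
x_i+1-\sqrt5\,z_i=\sqrt5-2+2\psi^{i+2} \geq \sqrt5-2+2\psi^5>0 ,
\]
which gives~\eqref{eq:x}.
The ratios $q_i=s_i/z_i$ are at most $1$ and tend to $\frac{\sqrt5-1}{2}$.
The function $g(q)=q^2-\rho q+1$ is decreasing on $[0,1]$, and it is positive at this limit because $\rho<\sqrt5$.
Fix $t \geq 2$ with $g(q_t)>0$.

For $i \geq t$ take $h_i=\ceil{\rho s_i}$ instead.
This preserves~\eqref{eq:x}.
As long as $h_i>z_i$, we have $s_i \leq s_{i+1} \leq (1+\rho)s_i-z_i$, and so, inductively,
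\[
0<q_{i+1} \leq q_i-\frac{g(q_i)}{1+q_i} \leq q_i-\frac{g(q_t)}{2} .
\]
This cannot go on forever, so the index $n$ exists.
We show that $m \geq \rho c-\rho z_{n+1}$.

\medskip
\noindent\textbf{Initial phase.}
A \emph{site} is a pair $(H,U)$, where $H$ is a position and $U$ is a nonempty open interval disjoint from all intervals of $H$.
A \emph{$j$-play} from this site is a finite, possibly empty, sequence of further rounds with intervals inside $U$ and labels in $[j]$.
If it leads to a position $H'$, then every site $(H',U')$ with $U' \subseteq U$ is a \emph{$j$-successor} of $(H,U)$.
This relation is transitive.
For a site $\sigma$, let $F_j(\sigma)$ be the set of colors that occur in $j$-plays from $\sigma$.
Passing to a $j$-successor can only shrink this set.

Start with any site $\sigma_{c+1}$.
For $j=c,\ldots,1$, let $\sigma_j$ be a $j$-successor of $\sigma_{j+1}$ for which the set $F_j=F_j(\sigma_j)$ is smallest.
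With $F_0=\emptyset$, we have $F_0 \subseteq F_1 \subseteq \cdots \subseteq F_c$, and $F_j(\sigma)=F_j$ for every $j$-successor $\sigma$ of $\sigma_j$.

Presenter plays to the site $\sigma_1$ and stays inside its open interval from then on.
As long as the labels used since $\sigma_1$ lie in $[j]$, Algorithm uses only colors from $F_j$, and Presenter can obtain any color of $F_j$ inside any untouched open interval.
By doing this once for each color, he builds a \emph{$j$-block}: a set of intervals with labels in $[j]$ whose set of colors is exactly $F_j$.
He can build any finite collection of blocks in prescribed disjoint regions, provided that he builds them in the order of nondecreasing $j$.

Choose $r \in \set{0,\ldots,c}$ that minimizes $\norm{F_r}-\rho r$.
If $r \leq z_{n+1}$, then
\[
m-\rho c \geq \norm{F_c}-\rho c \geq \norm{F_r}-\rho r \geq -\rho z_{n+1},
\]
as required.
We assume that $r>z_{n+1}$ and derive a contradiction.
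After $\sigma_1$, Presenter will use only labels from $[r]$, so Algorithm will use only colors from $F_r$.

Let $X_z=F_r \setminus F_{r-z}$.
Then $X_1 \subseteq X_2 \subseteq \cdots \subseteq X_r$, and $\norm{X_z} \leq \rho z$ by the choice of $r$.
In particular, $\norm{X_1} \leq 2$.
Presenter builds blocks that lie on the line in the order
\[
B'_{n+1},\ldots,B'_2,\ B_1,\ B_2,\ldots,B_{n+1},
\]
with gaps between them, where $B_i$ and $B'_i$ are $(r-z_i)$-blocks.
For convenience, we now rename each label $\ell \in [r]$ to $r+1-\ell$.
Then all labels in $B_i$ exceed $z_i$, and any later interval that covers $B_i$ gets a color from $X_{z_i}$.
The same holds for $B'_i$.

\medskip
\noindent\textbf{Separation phase.}
Fix a color $y \in X_1$.
We describe a play to the right of $B_1$.
List the colors starting with $y$, then the rest of $X_1$, the rest of $X_2$, and so on, and append dummy colors if the list is too short.
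Let $Y_i$ consist of the first $x_i$ colors.
Then $Y_1=\set{y}$ and $\norm{Y_{i+1} \setminus Y_i}=h_i$.
By~\eqref{eq:x}, we have $X_{z_i} \subseteq Y_i$ for $i \geq 2$.

For a point $p$, let $T(p)$ be the set of intervals introduced so far in this phase whose left endpoints are at most $p$.
We say that $p$ is \emph{$i$-good} if
\begin{itemize}
\item $p$ and all intervals of this phase lie to the right of $B_i$,
\item all labels in $T(p)$ exceed $z_i$, and
\item at least $s_i$ colors from $Y_i$ occur in $T(p)$.
\end{itemize}
For $i=n+1$ we omit the last condition, so at the start every point to the right of $B_{n+1}$ is $(n+1)$-good.
We show how Presenter passes from an $(i+1)$-good point $p$ to an $i$-good point, for $i=n,\ldots,1$.

\medskip
\noindent\textbf{Case 1.} At least $s_i$ colors from $Y_i$ occur in $T(p)$.
Then $p$ is already $i$-good.

\medskip
\noindent\textbf{Case 2.} At most $s_i-1$ colors from $Y_i$ occur in $T(p)$.
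We claim that at most $z_i$ colors of $Y_{i+1} \setminus Y_i$ are absent from $T(p)$.
For $i=n$ this holds because $h_n \leq z_n$.
For $i<n$, at least $s_{i+1}-s_i+1$ of these $h_i$ colors occur in $T(p)$, and by~\eqref{eq:s} this number equals $h_i-z_i$.

Choose points $u<u'$ in the gap between $B_i$ and $B_{i+1}$.
Presenter repeatedly introduces the interval $[v,p]$, where $v=\frac12(u+u')$.
If it gets a color from $Y_i$, he calls it a \emph{hit} and sets $u=v$.
Otherwise he calls it a \emph{miss} and sets $u'=v$.
He stops after $s_i$ hits.
These intervals cover $B_{i+1}$, meet one another, and meet all earlier intervals of $T(p)$.
So their colors are distinct elements of $Y_{i+1}$ that did not occur in $T(p)$ before.
By the claim there are at most $z_i$ misses, and the process ends.

The misses get labels $1,2,\ldots$ in turn, and the hits get labels $z_i+1,\ldots,z_i+s_i$.
These labels are distinct and, by~\eqref{eq:zx}, at most $z_{i+1}$.
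Every earlier interval met by a hit or a miss belongs to $T(p)$ or to one of $B_{i+1},\ldots,B_{n+1}$, so its label exceeds $z_{i+1}$.
Thus, the labeling is proper.
The list in each round consists of the next label for a hit and, if fewer than $z_i$ misses have occurred, the next label for a miss.
At the end $T(u)$ consists exactly of the hits, so $u$ is $i$-good.

\medskip
\noindent\textbf{Final phase.}
The separation phase ends with a $1$-good point $p$.
The color $y$ occurs in $T(p)$, and the label $1$ does not.
If $X_1$ has a second color, Presenter plays the mirror image of the separation phase for this color to the left of $B_1$, and gets a point $p'$.
Both separation phases are skipped if $X_1$ is empty.
Presenter then introduces the shortest interval that contains $B_1$ and those of the points $p,p'$ that were constructed.
It meets no interval with label $1$, so he may give it this label.
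Since it covers $B_1$, its color must belong to $X_1$.
But it meets an interval of every color in $X_1$, a contradiction.
\end{proof}

Theorem~\ref{thm:geometric} and the algorithm of Kierstead and Trotter place the competitive ratio of the transparent on-line interval coloring game between $\sqrt5$ and $3$.
We do not know its value.
By Theorem~\ref{thm:interval} and the lower bound in~\cite{KiersteadT81}, an algorithm with a ratio below $3$ would have to use both the labels and the representation.

\begin{thebibliography}{9}

\bibitem{BosekFKKMM12}
Bart{\l}omiej Bosek, Stefan Felsner, Kamil Kloch, Tomasz Krawczyk, Grzegorz Matecki, and Piotr Micek.
\newblock On-line chain partitions of orders: a survey.
\newblock {\em Order}, 29(1):49--73, 2012.

\bibitem{EpsteinL05}
Leah Epstein and Meital Levy.
\newblock Online interval coloring and variants.
\newblock In {\em {ICALP} 2005}, volume 3580 of {\em Lecture Notes in Computer Science}, pages 602--613, 2005.

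\bibitem{GutowskiM16}
Grzegorz Gutowski and Patryk Mikos.
\newblock Lower bounds for on-line interval coloring with vector and cardinality constraints.
\newblock arXiv:1608.03078, 2016.

\bibitem{HalldorssonS94}
Magn{\'{u}}s~M. Halld{\'{o}}rsson and Mario Szegedy.
\newblock Lower bounds for on-line graph coloring.
\newblock {\em Theoretical Computer Science}, 130(1):163--174, 1994.

\bibitem{KawarabayashiYY26}
Ken-ichi Kawarabayashi, Hirotaka Yoneda, and Masataka Yoneda.
\newblock Online graph coloring: competitive ratios separating randomized and deterministic algorithms.
\newblock arXiv:2611.14513, 2026.

\bibitem{KiersteadT81}
Henry~A. Kierstead and William~T. Trotter.
\newblock An extremal problem in recursive combinatorics.
\newblock {\em Congressus Numerantium}, 33:143--153, 1981.

\end{thebibliography}

\end{document}
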